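\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A short proof of the null limit theorem for the distance covariance test of a parametric conditional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Li and Tan test a parametric model for the conditional variance through the distance covariance between the covariate and the standardized residuals. Their main theorem gives the limiting null distribution of the statistic in nonlinear regression. We derive this distribution by a short argument under their assumptions. Up to a constant and a negligible term, the statistic is the squared $L_2$ norm of a residual empirical process with marks in a Hilbert space. One mean and variance calculation, together with the monotonicity of indicator functions, linearizes this process, and the central limit theorem finishes the proof. No $U$-process theory is needed. The argument also shows that the printed limit must be corrected: one quadratic term has the wrong coefficient, and a cross term is missing. We give an example in which the printed formula fails.

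\medskip\noindent
{\bf Key words:} Conditional variance, distance covariance, estimated parameters, residual empirical process.
\end{abstract}

\section{Introduction}
Weighted estimation and prediction intervals in regression often rest on a parametric variance function, which should be checked before it is used. Let
\begin{equation}\label{model}
Y=m(X,\beta_0)+\sigma(X)\eps,
\end{equation}
where $X\in\mathbb{R}^p$, the function $m$ is known up to $\beta_0$, and $\eps$ has mean zero and variance one and is independent of $X$. Tests for the form of $\sigma^2(\cdot)$ were built from kernel smoothing by Wang and Zhou (2007), and from empirical processes by Dette et al.\ (2007) and Koul and Song (2010). Hu, Li and Tan (2022), henceforth HLT, used the distance covariance of Sz\'ekely et al.\ (2007). Their main result, Theorem 3.1, is the limiting null distribution of their statistic in model (\ref{model}). We refer throughout to the arXiv version of May 2022.

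The difficulty is that the statistic is degenerate, so the estimated parameters matter to second order, while its kernel $|e-e'|$ is not differentiable. Sen and Sen (2014) treated residuals of linear models with the Hilbert--Schmidt independence criterion. Davis et al.\ (2018) and Wan and Davis (2019) treated time series residuals by characteristic functions, under a condition that excludes the standard weight of distance covariance. The standard weight was handled by Xu and He (2021) for linear models and by Xu and Cao (2021) for tests of homoscedasticity. HLT follow the last paper. They expand the kernel by the identity of Knight (1998), split the statistic into about a dozen $U$-statistics of order four, and use the Euclidean classes of Pakes and Pollard (1989) and the maximal inequalities of Sherman (1994). For the nonsmooth remainder they refer to the arguments of Xu and Cao (2021).

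In this paper the kernel is never expanded. We write $|e-e'|$ as the squared $L_2$ distance between two indicator functions. The statistic then becomes a squared norm, and the process inside the norm needs only a first order expansion. The estimated parameters enter this process through the thresholds of the indicators, in which the indicators are monotone. The only limit theorems we use are laws of large numbers and the central limit theorem for independent, identically distributed elements of a Hilbert space.

The ingredients are classical. The description of distance covariance by Hilbert space embeddings is due to Lyons (2013), and the Fourier embedding comes from Sz\'ekely et al.\ (2007). A mean and variance calculation followed by monotonicity is the usual route to $L_2$ linearity of weighted residual empirical processes in minimum distance estimation; see Koul and de Wet (1983) and Koul (2002, Chapter 5). Linearizing inside an integrated square is also the approach of de Wet and Randles (1987) and Cupari\'c et al.\ (2020), whose general theorems are stated for finite integrating measures. Our contribution is to combine these ideas into a short and complete proof for the HLT statistic.

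The limit we obtain differs from the printed one in two terms. This cannot be avoided, because the printed formula is false in general (Proposition \ref{counter}). What we prove is therefore Theorem 3.1 of HLT in its full generality, with the limit corrected.

Section 2 recalls the statistic and introduces the process. Section 3 states the theorem, compares it with the printed version, and extends it to local alternatives. Section 4 is a brief discussion, and the Appendix gives the proofs.

\section{Test statistic representation}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from (\ref{model}). The null hypothesis is
\[
H_0:\ \sigma^2(X)=\sigma^2(X,\theta_0)\quad\text{for some }\theta_0\in\Theta\subset\mathbb{R}^d .
\]
Given an estimator $\hat\beta_n$, put
\[
\hat\theta_n=\arg\min_{\theta\in\Theta}\sum_{i=1}^n\big[(Y_i-m(X_i,\hat\beta_n))^2-\sigma^2(X_i,\theta)\big]^2,
\qquad
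\hat\eta_i=\frac{Y_i-m(X_i,\hat\beta_n)}{\sigma(X_i,\hat\theta_n)} .
\]
Write $x_{ij}=\|X_i-X_j\|$ and $y_{ij}=|\hat\eta_i-\hat\eta_j|$, and let a dot denote summation over an index. The HLT statistic is the unbiased distance covariance of Sz\'ekely and Rizzo (2014), computed from the residuals:
\begin{equation}\label{stat}
\hat U_n=\frac1{n(n-3)}\sum_{i\ne j}A_{ij}\hat B_{ij},\qquad
A_{ij}=x_{ij}-\frac{x_{i\cdot}+x_{j\cdot}}{n-2}+\frac{x_{\cdot\cdot}}{(n-1)(n-2)},
\end{equation}
where $\hat B_{ij}$ is formed from $y_{ij}$ by the same rule.

Let $F$ and $f$ be the distribution function and the density of $\eps$. Write $Z=(\eps,X)$ and $z=(e,x)$. Assuming $E\|X\|<\infty$, define the doubly centred distance
\[
C_x(x,x')=\|x-x'\|-E\|x-X\|-E\|x'-X\|+E\|X_1-X_2\|,
\]
and define $C_\eps(e,e')$ likewise from $|e-e'|$ and the law of $\eps$. Note that $EC_x(x,X)=0$.

Let $\nu$ be the measure on $\mathbb{R}^p$ with density $c_p^{-1}\|\zeta\|^{-1-p}$, where $c_p=\pi^{(1+p)/2}/\Gamma((1+p)/2)$. Lemma 1 of Sz\'ekely et al.\ (2007) states that $\int(1-\cos\zeta^\top x)\,\nu(d\zeta)=\|x\|$. Let $\mathbb{H}$ be the complex space $L_2(\nu)$, regarded as a real Hilbert space, and set
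\[
\Phi(x)(\zeta)=\sqrt2\,\big\{\exp(\mathrm{i}\zeta^\top x)-E\exp(\mathrm{i}\zeta^\top X)\big\},\qquad I_e(t)=\I(e\le t)-F(t).
\]
Then $\Phi(X)\in\mathbb{H}$ and $I_\eps\in L_2(\mathbb{R})$ are centred and square integrable, and
\begin{equation}\label{embed}
\|\Phi(x)-\Phi(x')\|^2=4\|x-x'\|,\qquad \|I_e-I_{e'}\|_2^2=|e-e'| .
\end{equation}
Here and below $\|\cdot\|_2$ is the norm in $L_2(dt)$, for real or Hilbert valued functions. Double centring turns a squared Hilbert distance into $-2$ times the inner product of the centred vectors. Hence
\begin{equation}\label{inner}
\langle\Phi(x),\Phi(x')\rangle=-2C_x(x,x'),\qquad \langle I_e,I_{e'}\rangle=-\tfrac12C_\eps(e,e').
\end{equation}
We work in $\mathbb{L}=L_2(\mathbb{R};\mathbb{H})$ with
\[
\xi(z)(t)=\Phi(x)I_e(t),\qquad
S_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{\Phi(X_i)-\bar\Phi\}I_{\hat\eta_i}(t),\qquad \bar\Phi=\frac1n\sum_{i=1}^n\Phi(X_i).
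\]
By (\ref{inner}), $\langle\xi(z),\xi(z')\rangle=C_\eps(e,e')C_x(x,x')$, and
\[
\mu:=E\|\xi(Z)\|_2^2=E|\eps_1-\eps_2|\,E\|X_1-X_2\| .
\]
The proof consists in showing that $n\hat U_n=\|S_n\|_2^2-\mu+o_p(1)$ and that $S_n$ is asymptotically linear.

\section{Main results}
\subsection{Asymptotic properties under the null hypothesis}
Dots over $m$ and $\sigma$ denote derivatives in the parameter. Put $\sigma_0(x)=\sigma(x,\theta_0)$ and
\[
a(x)=\frac{\dot m(x,\beta_0)}{\sigma_0(x)},\quad
b(x)=\frac{\dot\sigma(x,\theta_0)}{\sigma_0(x)},\quad
\psi(x)=\frac{\partial\sigma^2}{\partial\theta}(x,\theta_0),\quad
w(z)=\sigma_0^2(x)(e^2-1)\psi(x).
\]
Under $H_0$, each condition below is contained in the assumption of HLT with the same number. We have left out the clauses that our proof does not use.

\medskip
{\bf Assumption 1.} $\sqrt n(\hat\beta_n-\beta_0)=n^{-1/2}\sum_{i=1}^n l(Y_i,X_i,\beta_0)+o_p(1)$, where $l(Y,X,\beta_0)$ is centred and square integrable.

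{\bf Assumption 2.} On a neighbourhood of $\beta_0$, $m(x,\cdot)$ has two continuous derivatives, and $|m(x,\cdot)|$ and $\|\ddot m(x,\cdot)\|$ are at most $\kappa(x)$. The variables $Y$, $\kappa(X)$ and $\dot m(X,\beta_0)$ have finite fourth moments, and $E\|X\|<\infty$.

{\bf Assumption 3.} For some $M_0,m_0>0$ and all $t,t'$, $|f'(t)-f'(t')|\le M_0|t-t'|^{m_0}$.

{\bf Assumption 4.} The set $\Theta$ is compact, and $\theta_0$ is an interior point and the only minimizer of $E[(Y-m(X,\beta_0))^2-\sigma^2(X,\theta)]^2$. The function $\sigma^2(x,\cdot)$ has two continuous derivatives, and $\inf_x\sigma^2(x,\theta)>0$ for each $\theta$. Moreover $E\|\dot\sigma(X,\theta_0)\|^4<\infty$, $\|\ddot\sigma(x,\cdot)\|\le\kappa(x)$ on a neighbourhood of $\theta_0$, and $\Sigma=E[\psi(X)\psi(X)^\top]$ is invertible.

\medskip
The statement of HLT involves a Gaussian vector $\cW$ with the covariance matrix of $w(Z)$. It thus presupposes $E\|w(Z)\|^2<\infty$, and so do we.

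Let $\lambda_k$ be the nonzero eigenvalues of the kernel $C_\eps(e,e')C_x(x,x')$ under the law of $Z$, with orthonormal eigenfunctions $\phi_k$. Set $A_\eps=E[\eps F(\eps)]$, $Q_j=E[\eps^jf(\eps)]$ for $j=0,1,2$, and
\[
p_1(z)=\Big\{F(e)-\frac12\Big\}E[a(X)C_x(x,X)],\qquad
p_2(z)=\Big\{A_\eps-\int_e^\infty tf(t)\,dt\Big\}E[b(X)C_x(x,X)].
\]
With $a_i=a(X_i)$, $b_i=b(X_i)$ and $C_{ij}=C_x(X_i,X_j)$, let
\begin{gather*}
M_1=E[(a_1-a_2)(a_1-a_2)^\top C_{12}],\qquad M_2=E[(b_1+b_2)(b_1+b_2)^\top C_{12}],\\
M_3=E[(a_1-a_2)(b_1-b_2)^\top C_{12}].
\end{gather*}
Finally, let $(G,\cN,\cW,\cP_1,\cP_2,\cZ_1,\cZ_2,\dots)$ be centred and jointly Gaussian, with the covariances of
\[
\big(\xi(Z),\ l(Y,X,\beta_0),\ w(Z),\ p_1(Z),\ p_2(Z),\ \phi_1(Z),\ \phi_2(Z),\dots\big).
\]
In particular $G\in\mathbb{L}$, and the $\cZ_k$ are independent standard normal variables. Put $\cV=\Sigma^{-1}\cW$ and
\[
D(u,v)(t)=f(t)\,E\big[\Phi(X)\{a(X)^\top u+t\,b(X)^\top v\}\big].
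\]

\begin{theorem}\label{main}
Under $H_0$ and Assumptions 1--4,
\begin{equation}\label{normform}
n\hat U_n\longrightarrow\|G+D(\cN,\cV)\|_2^2-\mu\quad\text{in distribution.}
\end{equation}
This limit equals
\begin{equation}\label{expanded}
\sum_k\lambda_k(\cZ_k^2-1)+4\cN^\top\cP_1+4\cV^\top\cP_2+Q_0\cN^\top M_1\cN+2Q_1\cN^\top M_3\cV-Q_2\cV^\top M_2\cV .
\end{equation}
\end{theorem}

The first four terms of (\ref{expanded}) appear in formula (3.1) of HLT, where $Q_0$ is called $Q_\eps$. In place of the last two they have
\begin{equation}\label{printed}
8A_\eps\cV^\top\cP_3+2A_\eps\cV^\top M_2\cV .
\end{equation}
They define $\cP_1,\cP_2,\cP_3$ by projections of three kernels of order four. We check in the Appendix that this gives our $\cP_1$ and $\cP_2$, and $\cP_3=0$. So the correction replaces $2A_\eps$ by $-Q_2$ and adds the cross term. The two formulas agree if $b(X)$ is constant, as in a test of homoscedasticity, but not in general.

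\begin{proposition}\label{counter}
Let $X$ and $\eps$ be independent standard normal variables. Let $m(x,\beta)=\beta$, $\hat\beta_n=\bar Y$, $\sigma(x,\theta)=\exp(\theta\sin x)$, $\Theta=[-1,1]$ and $\beta_0=\theta_0=0$. All the assumptions of Theorem 3.1 of HLT hold, but the limit printed there has a strictly smaller mean than (\ref{expanded}).
\end{proposition}

The discrepancy comes from their evaluation of $E(\delta_{2st}\mid X_s,X_t)$, where $\delta_{2st}$ is the remainder in Knight's identity. That step can be checked without our theorem. If $\hat\beta_n=\beta_0$ and $\sigma(x,\theta)=\theta$, all errors are multiplied by the same positive number. No pair changes order, so $\delta_{2st}=0$, whereas their expression has leading term $4A_\eps(\hat\theta_n-\theta_0)/\theta_0$.

\subsection{Asymptotic properties under local alternatives}
The same proof applies to the alternatives
\[
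H_{1n}:\ \sigma^2(X)=\sigma_0^2(X)+n^{-1/2}s(X),\qquad Es^2(X)<\infty .
\]
Here Assumptions 2--4 refer to the null model. Assumption 1 is understood to hold under $H_{1n}$ with the same summands as under $H_0$, namely $l(m(X_i,\beta_0)+\sigma_0(X_i)\eps_i,X_i,\beta_0)$. We add the fifth condition of HLT.

\medskip
{\bf Assumption 5.} The vector $s(X)\dot\sigma(X,\theta_0)$ has a finite fourth moment, and $\|s(x)\ddot\sigma(x,\cdot)\|\le\kappa(x)$ on a neighbourhood of $\theta_0$.

\begin{theorem}\label{local}
Let $s^\perp(x)=s(x)-\psi(x)^\top\Sigma^{-1}E[s(X)\psi(X)]$ and
\[
\Delta(t)=-tf(t)\,E\Big[\Phi(X)\frac{s^\perp(X)}{2\sigma_0^2(X)}\Big].
\]
Under $H_{1n}$ and Assumptions 1--5, $n\hat U_n\to\|G+D(\cN,\cV)+\Delta\|_2^2-\mu$ in distribution.
\end{theorem}

This takes the place of Theorem 3.2(1) of HLT, which inherits the terms (\ref{printed}). As one should expect, the drift $\Delta$ vanishes when $s$ is tangent to the null family.

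\section{Discussion}
The null limit of the statistic is one squared norm minus a constant, and all the terms of (\ref{expanded}) come from expanding that square. The proof needs only a first moment of $\|X\|$, where HLT assume more than four, and it does not use their condition $\int f|f'|<\infty$. It relies on a scalar error, through the monotonicity of indicators, and on finite dimensional parameters, through a finite net. The separate results of HLT on fixed alternatives, on a nonparametric regression function and on the bootstrap are not treated here.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

[1] Cupari\'c, M., B. Milo\v{s}evi\'c, and M. Obradovi\'c (2020). Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020.

[2] Davis, R. A., M. Matsui, T. Mikosch, and P. Wan (2018). Applications of distance correlation to time series. Bernoulli 24(4A), 3087--3116.

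[3] Dette, H., N. Neumeyer, and I. Van Keilegom (2007). A new test for the parametric form of the variance function in non-parametric regression. Journal of the Royal Statistical Society B 69(5), 903--917.

[4] de Wet, T. and R. H. Randles (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ U and V statistics. The Annals of Statistics 15(1), 398--412.

[5] Hu, Y., H. Li, and F. Tan (2022). Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

[6] Huo, X. and G. J. Sz\'ekely (2016). Fast computing for distance covariance. Technometrics 58(4), 435--447.

[7] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. The Annals of Statistics 26(2), 755--770.

[8] Koul, H. L. (2002). Weighted Empirical Processes in Dynamic Nonlinear Models, 2nd ed. Springer.

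[9] Koul, H. L. and T. de Wet (1983). Minimum distance estimation in a linear regression model. The Annals of Statistics 11(3), 921--932.

[10] Koul, H. L. and W. Song (2010). Conditional variance model checking. Journal of Statistical Planning and Inference 140(4), 1056--1072.

[11] Ledoux, M. and M. Talagrand (1991). Probability in Banach Spaces. Springer.

[12] Lyons, R. (2013). Distance covariance in metric spaces. The Annals of Probability 41(5), 3284--3305.

[13] Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. Econometrica 57, 1027--1057.

[14] Sen, A. and B. Sen (2014). Testing independence and goodness-of-fit in linear models. Biometrika 101(4), 927--942.

[15] Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. The Annals of Statistics 22, 439--459.

[16] Sz\'ekely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. The Annals of Statistics 42(6), 2382--2412.

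[17] Sz\'ekely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. The Annals of Statistics 35(6), 2769--2794.

[18] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. The Annals of Mathematical Statistics 20(4), 595--601.

[19] Wan, P. and R. A. Davis (2019). Goodness-of-fit testing for time series models via distance covariance. arXiv:1903.00708.

[20] Wang, L. and X.-H. Zhou (2007). Assessing the adequacy of variance function in heteroscedastic regression models. Biometrics 63(4), 1218--1225.

[21] Xu, K. and M. Cao (2021). Distance-covariance-based tests for heteroscedasticity in nonlinear regressions. Science China Mathematics 64(10), 2327--2356.

[22] Xu, K. and D. He (2021). Omnibus model checks of linear assumptions through distance covariance. Statistica Sinica 31, 1055--1079.

\endgroup

\section*{Appendix}
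\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Lemma \ref{key} is the main step. Lemma \ref{theta} is the routine expansion of $\hat\theta_n$, included for completeness. We repeatedly use the fact that
\begin{equation}\label{max}
\max_{i\le n}|V_i|=o_p(\sqrt n)\quad\text{for identically distributed $V_i$ with }EV_1^2<\infty,
\end{equation}
which holds because $nP(|V_1|>\delta\sqrt n)\to0$ for every $\delta>0$.

Let $\omega$ map $\mathbb{R}^p$ into a separable Hilbert space, with $E\|\omega(X)\|^2<\infty$. For a measurable real function $h(x,t)$ define
\begin{align*}
J_n(\omega,h)(t)&=\frac1{\sqrt n}\sum_{i=1}^n\omega(X_i)\big[\I\{\eps_i\le t+n^{-1/2}h(X_i,t)\}-\I\{\eps_i\le t\}\big],\\
J(\omega,h)(t)&=f(t)\,E[\omega(X)h(X,t)].
\end{align*}
The expectation in $J$ is over $X$ alone, even when $h$ is random.

\begin{lemma}\label{key}
Suppose that $f$ is continuous and $f(t)\le C(1+|t|)^{-2}$. Let $L(x,t)=K(x)(1+|t|)$ with $EK^2(X)<\infty$, and let $g(x,t)$ be a measurable vector function with $\|g\|\le L$. Suppose that, with probability tending to one, the random function $\hat h$ satisfies
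\begin{equation}\label{approx}
|\hat h(X_i,t)-g(X_i,t)^\top\hat u|\le\rho_nL(X_i,t)\quad\text{for all $i\le n$ and all $t$},
\end{equation}
where $\hat u=O_p(1)$ and $\rho_n=o_p(1)$. Then $\|J_n(\omega,\hat h)-J(\omega,g^\top\hat u)\|_2=o_p(1)$.
\end{lemma}

{\bf Proof of Lemma \ref{key}.} We first show that, for a fixed $h$ with $|h|\le cL$,
\begin{equation}\label{fixed}
\|J_n(\omega,h)-J(\omega,h)\|_2=o_p(1).
\end{equation}
Let $\chi_n(x)=\I\{2cK(x)\le\sqrt n\}$. By (\ref{max}), $J_n(\omega,h)=J_n(\omega\chi_n,h)$ with probability tending to one. Put
\[
\pi_n(x,t)=\chi_n(x)\big[F(t+n^{-1/2}h(x,t))-F(t)\big],
\]
so that $\sqrt n\,\pi_n(x,t)\to f(t)h(x,t)$ pointwise. If $\chi_n(x)=1$, every $r$ between the two arguments of $F$ satisfies $1+|r|\ge(1+|t|)/2$. Therefore
\[
\sqrt n\,|\pi_n(x,t)|\le\frac{4cCK(x)}{1+|t|},\qquad |\pi_n(x,t)|\le P\{2(1+|\eps|)\ge1+|t|\}.
\]
The mean of $J_n(\omega\chi_n,h)(t)$ is $E[\omega(X)\sqrt n\,\pi_n(X,t)]$. By the first bound and dominated convergence, it tends to $J(\omega,h)(t)$ pointwise and in $L_2(dt)$. The summands are independent, so the integrated variance is at most $\int E[\|\omega(X)\|^2|\pi_n(X,t)|]\,dt$. This tends to zero by dominated convergence, since the second bound is integrable in $t$. Thus (\ref{fixed}) holds.

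Now fix $R,\delta>0$ and a finite $\delta$-net of the ball $\{\|u\|\le R\}$. Work on the event that (\ref{approx}) holds, $\|\hat u\|\le R$ and $\rho_n\le\delta$, and take a net point $u$ within $\delta$ of $\hat u$. At the sample points, both $\hat h$ and $g^\top u$ lie between $g^\top u-2\delta L$ and $g^\top u+2\delta L$. Write $|\omega|$ for the real function $\|\omega(\cdot)\|$. An indicator $\I(\eps_i\le r)$ increases with $r$, so for every $t$
\[
\|J_n(\omega,\hat h)(t)-J_n(\omega,g^\top u)(t)\|\le J_n(|\omega|,g^\top u+2\delta L)(t)-J_n(|\omega|,g^\top u-2\delta L)(t).
\]
Apply (\ref{fixed}) at each of the finitely many net points. The right side then has $L_2$ norm $4\delta\gamma+o_p(1)$, where $\gamma=\|J(|\omega|,L)\|_2<\infty$. Also $\|J_n(\omega,g^\top u)-J(\omega,g^\top u)\|_2=o_p(1)$ and $\|J(\omega,g^\top(u-\hat u))\|_2\le\delta\gamma$. Hence, on this event,
\[
\|J_n(\omega,\hat h)-J(\omega,g^\top\hat u)\|_2\le5\delta\gamma+o_p(1).
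\]
Taking $R$ large and $\delta$ small proves the lemma. \hfill$\Box$

\medskip
Under $H_0$ and Assumption 2, $\sigma_0(X)\eps=Y-m(X,\beta_0)$ has a finite fourth moment. By independence, so do $\sigma_0(X)$ and $\eps$.

\begin{lemma}\label{theta}
Under $H_0$ and Assumptions 1, 2 and 4, $\sqrt n(\hat\theta_n-\theta_0)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^nw(Z_i)+o_p(1)$.
\end{lemma}

{\bf Proof of Lemma \ref{theta}.} Let $q(\beta,\theta)=[(Y-m(X,\beta))^2-\sigma^2(X,\theta)]^2$, with sample mean $q_n$. By the mean value theorem, on a small closed ball about $(\beta_0,\theta_0)$ the quantities $Y-m$, $\dot m$, $\ddot m$, $\sigma$, $\dot\sigma$, $\ddot\sigma$ are bounded by one variable with a finite fourth moment. The function $q$ and its first two derivatives are sums of products of four such factors. They are thus continuous with an integrable envelope, and their sample means converge uniformly on the ball to their continuous expectations.

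Consistency follows by the argument of Wald (1949). If $\theta\ne\theta_0$, then $Eq(\beta_0,\theta_0)<Eq(\beta_0,\theta)\le\infty$. As $q$ is nonnegative and continuous, monotone convergence gives an open neighbourhood $O$ of $(\beta_0,\theta)$ with $E\inf_Oq>Eq(\beta_0,\theta_0)$. Finitely many such sets cover $\{\beta_0\}\times\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$. With probability tending to one they still cover it when $\beta_0$ is replaced by $\hat\beta_n$. Since $q_n(\hat\beta_n,\theta_0)\to Eq(\beta_0,\theta_0)$ in probability, the law of large numbers for each $\inf_Oq$ gives $P(\|\hat\theta_n-\theta_0\|\ge\delta)\to0$.

At $(\beta_0,\theta_0)$ we have $\partial_\theta q=-2w(Z)$, $E\partial_\theta^2q=2\Sigma$ and $E\partial_\beta\partial_\theta q=4E[\sigma_0\eps\psi\dot m^\top]=0$. With probability tending to one $\partial_\theta q_n(\hat\beta_n,\hat\theta_n)=0$, and expanding this equation gives
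\[
\frac1n\sum_{i=1}^nw(Z_i)=\{\Sigma+o_p(1)\}(\hat\theta_n-\theta_0)+o_p(1)(\hat\beta_n-\beta_0).
\]
The left side and $\hat\beta_n-\beta_0$ are $O_p(n^{-1/2})$, and the lemma follows. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{main}.}

{\it Step 1: the conditions of Lemma \ref{key}.} Assumption 3 gives $|f(t+r)-f(t)-rf'(t)|\le M_0$ for $|r|\le1$. Integrating over $r$ yields $f\le\frac12+M_0$. Taking $r=\pm1$ and using $f\ge0$ then yields $|f'|\le\Lambda:=\frac12+2M_0$. So on each side of $t$, a triangle of area $f^2(t)/(2\Lambda)$ lies under the graph of $f$, and
\[
\frac{f^2(t)}{2\Lambda}\le P(|\eps|\ge|t|)\le\frac{E(1+|\eps|)^4}{(1+|t|)^4}.
\]
This is the required bound on $f$. Next put
\[
\hat h(x,t)=\sqrt n\,\frac{m(x,\hat\beta_n)-m(x,\beta_0)+t\{\sigma(x,\hat\theta_n)-\sigma_0(x)\}}{\sigma_0(x)} .
\]
The map $t\mapsto t+n^{-1/2}\hat h(X_i,t)$ is affine with positive slope, and it sends $\hat\eta_i$ to $\eps_i$. Thus
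\begin{equation}\label{threshold}
\eps_i=\hat\eta_i+n^{-1/2}\hat h(X_i,\hat\eta_i),\qquad \I\{\hat\eta_i\le t\}=\I\{\eps_i\le t+n^{-1/2}\hat h(X_i,t)\}.
\end{equation}
By Taylor's formula, (\ref{approx}) holds with
\[
g(x,t)=\begin{pmatrix}a(x)\\ t\,b(x)\end{pmatrix},\quad
\hat u=\sqrt n\begin{pmatrix}\hat\beta_n-\beta_0\\ \hat\theta_n-\theta_0\end{pmatrix},\quad
K=\|a\|+\|b\|+\frac{\kappa}{\sigma_0},\quad \rho_n=\frac{\|\hat u\|^2}{\sqrt n}.
\]
Here $EK^2(X)<\infty$ because $\inf\sigma_0>0$, and $\hat u=O_p(1)$ by Assumption 1 and Lemma \ref{theta}.

{\it Step 2: the limit of $S_n$.} By (\ref{threshold}),
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n\xi(Z_i)+J_n(\Phi,\hat h)-\bar\Phi\,\Big\{\frac1{\sqrt n}\sum_{i=1}^nI_{\eps_i}+J_n(1,\hat h)\Big\}.
\]
The term in braces is $O_p(1)$ in $L_2(dt)$, by its second moment for the sum and by Lemma \ref{key} with $\omega=1$ for $J_n$. Since $\bar\Phi=o_p(1)$, Lemma \ref{key} with $\omega=\Phi$ gives
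\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n\xi(Z_i)+D(\hat u)+o_p(1)\quad\text{in }\mathbb{L}.
\]
In a separable Hilbert space, normalized sums of independent copies of a centred, square integrable element converge in law to the Gaussian element with the same covariance (Ledoux and Talagrand, 1991, Chapter 10). Apply this to $(\xi,l,w)$. As $D$ is linear on a finite dimensional space, $S_n\to G+D(\cN,\cV)$ in distribution.

{\it Step 3: from $S_n$ to $\hat U_n$.} Let
\[
T_1=n^{-2}\sum_{i,j}x_{ij}y_{ij},\qquad T_2=n^{-3}\sum_ix_{i\cdot}y_{i\cdot},\qquad T_3=n^{-4}x_{\cdot\cdot}y_{\cdot\cdot}.
\]
The marks $\Phi(X_i)-\bar\Phi$ sum to zero, so the $I_{\hat\eta_i}$ in $S_n$ may also be centred at their sample mean. By (\ref{embed}), $n\|S_n\|_2^2$ is then the sum of the entrywise products of the doubly centred matrices $(x_{ij})$ and $(y_{ij})$. That is, $\|S_n\|_2^2=n(T_1-2T_2+T_3)$. On the other hand $\sum_{j\ne i}A_{ij}=0$, so $\hat B_{ij}$ may be replaced by $y_{ij}$ in (\ref{stat}). As in Huo and Sz\'ekely (2016), this gives the first equality in
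\begin{align}
(n-3)\hat U_n&=nT_1-\frac{2n^2}{n-2}T_2+\frac{n^3}{(n-1)(n-2)}T_3\nonumber\\
&=\|S_n\|_2^2-\frac{4n}{n-2}T_2+\frac{n(3n-2)}{(n-1)(n-2)}T_3.\label{UV}
\end{align}
By (\ref{approx}) and (\ref{threshold}), uniformly in $i$,
\[
|\hat\eta_i-\eps_i|\le O_p(n^{-1/2})\,L(X_i,\eps_i)\,(1+|\hat\eta_i-\eps_i|).
\]
Since $EL^2(X,\eps)<\infty$, (\ref{max}) gives $\max_i|\hat\eta_i-\eps_i|=o_p(1)$. Replacing the residuals by the errors therefore changes $T_2$ and $T_3$ by at most $o_p(1)\,n^{-2}x_{\cdot\cdot}=o_p(1)$. After the replacement both tend to $\mu$, by the law of large numbers for $V$-statistics and the independence of $X$ and $\eps$. So (\ref{UV}) equals $\|S_n\|_2^2-\mu+o_p(1)$, and Step 2 proves (\ref{normform}).

{\it Step 4: expanding the square.} The operator $Ty=\langle\xi(\cdot),y\rangle$ maps $\mathbb{L}$ into the square integrable functions of $Z$. It is Hilbert--Schmidt, and $TT^*$ has kernel $C_\eps C_x$. Its singular value decomposition reads $\xi(Z)=\sum_k\sqrt{\lambda_k}\,\phi_k(Z)e_k$ in mean square, with orthonormal $e_k\in\mathbb{L}$. Linear relations among the functions of $Z$ pass to their Gaussian counterparts, because the covariances agree. Hence $G=\sum_k\sqrt{\lambda_k}\,\cZ_ke_k$ and $\mu=\sum_k\lambda_k$, so that
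\[
\|G\|_2^2-\mu=\sum_k\lambda_k(\cZ_k^2-1).
\]
Next, $\int I_e(t)f(t)\,dt=\frac12-F(e)$ and $\int I_e(t)tf(t)\,dt=\int_e^\infty tf(t)\,dt-A_\eps$. With (\ref{inner}) this gives $\langle\xi(z),D(u,v)\rangle=2u^\top p_1(z)+2v^\top p_2(z)$ for all $u,v$, and therefore
\[
2\langle G,D(\cN,\cV)\rangle=4\cN^\top\cP_1+4\cV^\top\cP_2 .
\]
Finally, $EC_x(x,X)=0$ implies $M_1=-2E[a_1a_2^\top C_{12}]$, $M_2=2E[b_1b_2^\top C_{12}]$ and $M_3=-2E[a_1b_2^\top C_{12}]$. By (\ref{inner}) again,
\begin{align*}
\|D(u,v)\|_2^2&=-2\int f^2(t)\,E\big[(a_1^\top u+t\,b_1^\top v)(a_2^\top u+t\,b_2^\top v)C_{12}\big]\,dt\\
&=Q_0u^\top M_1u+2Q_1u^\top M_3v-Q_2v^\top M_2v .
\end{align*}
Adding the three parts gives (\ref{expanded}). \hfill$\Box$

\medskip
{\bf Proof of Proposition \ref{counter}.} We first match the notation. HLT attach $\cP_1,\cP_2,\cP_3$ to the conditional means, given $Z_1$, of their kernels $h_{11},h_{14},h_{212}$. These kernels are the symmetrizations of $\delta(Z_1,Z_2)(C_{12}+C_{34}-C_{13}-C_{24})$, where $\delta(Z_1,Z_2)$ is, respectively,
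\[
-(a_1-a_2)\sgn(\eps_1-\eps_2),\qquad-(\eps_1b_1-\eps_2b_2)\sgn(\eps_1-\eps_2),\qquad b_1+b_2 .
\]
In each case $E[\delta(Z_1,Z_2)C_{12}]=0$, and the conditional mean of the kernel at $z$ is
\[
\tfrac12E\big[\{\delta(z,Z_2)-\delta(Z_1,Z_2)\}C_x(x,X_2)\big].
\]
This equals $p_1(z)$, $p_2(z)$ and $0$, respectively. The closed forms displayed in their appendix are instead $p_1$, $p_2-A_\eps\tilde b$ and $\tilde b$, where $\tilde b(x)=E[b(X)C_x(x,X)]$. Since $E[w(Z)\mid X]=0$, the vector $\tilde b(X)$ is uncorrelated with $w(Z)$. The printed limit thus has the same mean under both readings.

In the example the errors and covariates are Gaussian, $\sigma$ is smooth and bounded away from zero with bounded derivatives, $\theta_0$ is identified, and $\Sigma=4E\sin^2X>0$. So the assumptions of HLT hold. We have $b(x)=\sin x$, $Q_1=0$, $Q_2>0$, $A_\eps=E|\eps_1-\eps_2|/4>0$ and $E\cV^2=2/\Sigma$. By (\ref{inner}), $M_2=-\|E[\Phi(X)\sin X]\|^2$. The function inside this norm is $\zeta\mapsto\sqrt2\,\mathrm{i}\,E[\sin(\zeta X)\sin X]$, which is continuous and nonzero at $\zeta=1$. Hence $M_2<0$, and the mean of (\ref{expanded}) exceeds that of the printed limit by
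\[
-(Q_2+2A_\eps)\,M_2\,E\cV^2>0 .
\]
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{local}.} In the proof of Lemma \ref{theta}, replace $Y$ by $Y_\tau=m(X,\beta_0)+(\sigma_0^2+\tau s)^{1/2}\eps$ and treat $\tau\ge0$ as one more coordinate of $\beta$, evaluated at $\tau=n^{-1/2}$. Since $H_{1n}$ defines a variance for large $n$, we have $\sigma_0^2+\tau s\ge\sigma_0^2/2$ for small $\tau$. Since $Es^2(X)<\infty$, $Y_\tau$ has an envelope with a finite fourth moment. The only new derivative needed is
\[
\partial_\tau\partial_\theta q=-4(Y_\tau-m)\,\eps\,\sigma\,s\dot\sigma\,(\sigma_0^2+\tau s)^{-1/2},
\]
with $m=m(X,\beta)$ and $\sigma=\sigma(X,\theta)$. It has an integrable envelope by Assumption 5, and its mean at $(\beta,\tau,\theta)=(\beta_0,0,\theta_0)$ is $-2E[s\psi]$. So the expansion in Lemma \ref{theta} gains the term $v_s=\Sigma^{-1}E[s\psi]$.

Let $c(x)=s(x)/\{2\sigma_0^2(x)\}$ and $r_n(x)=\{1+2n^{-1/2}c(x)\}^{-1/2}$. Then (\ref{threshold}) holds with $\hat h$ replaced by $r_n\hat h+\sqrt n(r_n-1)t$. By (\ref{max}), uniformly in $i$,
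\[
r_n(X_i)=1+o_p(1),\qquad\sqrt n\{r_n(X_i)-1\}=-c(X_i)\{1+o_p(1)\}.
\]
Hence (\ref{approx}) holds once we append the coordinate $-tc(x)$ to $g$, append the coordinate $1$ to $\hat u$, and add $|c|$ to $K$. Steps 2 and 3 now apply as before, and the limit of $S_n$ gains the term $tf(t)E[\Phi(X)\{b(X)^\top v_s-c(X)\}]$. This is $\Delta(t)$, because $b=\psi/(2\sigma_0^2)$. \hfill$\Box$

\end{document}
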